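# Refuting Separable Preferences on $n$ Binary Attributes Can Take $4^{n-o(n)}$ Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract**

When no separable preference relation agrees with a set of comparisons, one would like to exhibit a few comparisons that are responsible. We determine how many may be needed, up to a subexponential factor. Over $n$ binary attributes the answer is $2$ for implicative compatibility and $2^n$ for weak compatibility. For strong compatibility we show that it is $4^{n-o(n)}$, which is nearly the number of all pairs of alternatives. More generally, it is $q^{2n-o(n)}$ for every fixed domain size $q\ge2$. The trivial upper bound remains tight, up to a factor $2^{o(n)}$, when compared alternatives differ on at most $d$ attributes, for every $d\geq 3$.

## 1 Introduction

Consider a customer who compares laptops and tells us three things: (a) of two particular machines that differ only in colour, she prefers the silver one to the black one; (b) she prefers a small black Linux machine to a large silver Windows machine; (c) she prefers a large black Windows machine to a small silver Linux machine. Her preferences cannot be *separable*, that is, her preference on some attribute must depend on the others. For otherwise (a) would make silver better than black everywhere, and (b) and (c) would close a cycle. Any two of the statements fit a separable order. We call such a minimal refutation a *conflict*.

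A conflict is what a system would show in order to justify abandoning the separable model, or to ask the user to revise an answer. How large can conflicts be? Can separability be checked by inspecting small subsets of the data? Can a learner discard most of a large data set and still draw the same conclusions?

For neighbouring questions there are good bounds. Over $n$ binary attributes, if no additive utility function fits the data, then some $n+1$ comparisons already show it, by Helly's theorem. If no linear order fits, there is a cycle of at most $2^n$ comparisons. An entire ranking of the alternatives is described by $2^n-1$ comparisons. One might therefore expect a conflict to need at most about one comparison per alternative.

Lang and Mengin [2009] defined three ways in which local preferences can fit a set of comparisons: implicative, weak and strong compatibility. The last one corresponds to a single user with a separable order. They characterized it by the absence of certain cycles. They also gave four comparisons over three attributes that are acyclic and pass the weak test, but fail the strong one.

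We show that this phenomenon reaches essentially the largest conceivable size. There is an acyclic set of at least $4^n/2^{O(n^{2/3})}$ comparisons over $n$ binary attributes that passes the weak test and fits no separable order, but that fits one as soon as *any single comparison* is withdrawn. There are fewer than $4^n$ possible comparisons, so the base of the exponential is optimal.

Section 2 gives the definitions. Section 3 settles the easy cases of weak and implicative compatibility for binary attributes. Section 4 contains the main construction, for any fixed domain size. Section 5 deals with comparisons between similar alternatives. We discuss earlier work in Section 6 and conclude in Section 7.

## 2 The problem

There are $n$ attributes, each with domain $Q=\{0,\dots,q-1\}$, and the *alternatives* are the elements of $Q^n$. Throughout, $q\ge2$ is fixed, and the constants in $O(\cdot)$ depend only on $q$.

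A *separable ceteris paribus structure*, or simply a *structure*, $\mathcal N$ consists of a linear order on the domain of each attribute. We write $x\succeq_{\mathcal N}y$ if $x$ is at least as good as $y$ on every attribute, and $x\succ_{\mathcal N}y$ if moreover $x\neq y$. A linear order on $Q^n$ is *separable* if it extends some $\succ_{\mathcal N}$.

An *example* is a pair $(x,y)$ of distinct alternatives, also written $x\succ y$. Its *width* is the number of attributes on which $x$ and $y$ differ. We view sets of examples as directed graphs.

**Definition 1** [Lang and Mengin, 2009] *A set of examples $\mathcal E$ is*

- implied by *$\mathcal N$ if $x\succ_{\mathcal N}y$ for all $(x,y)\in\mathcal E$;*
- weakly compatible with *$\mathcal N$ if $y\succ_{\mathcal N}x$ for no $(x,y)\in\mathcal E$;*
- strongly compatible with *$\mathcal N$ if some linear order contains both $\mathcal E$ and $\succ_{\mathcal N}$.*

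*It is* implicatively, weakly *or* strongly separable *if the corresponding property holds for some $\mathcal N$.*

Strong compatibility amounts to acyclicity of $\mathcal E\,\cup\succ_{\mathcal N}$. It suffices to look for cycles among the alternatives that occur in $\mathcal E$ [Lang and Mengin, 2009, Proposition 3].

**Definition 2** *A* conflict *is a set of examples that is not strongly separable, while all its proper subsets are. It is* hidden *if it is acyclic and weakly separable.*

The three statements about laptops form a hidden conflict: they are weakly compatible with a preference for silver, small and Windows. They are adapted from Example 4 of Lang and Mengin.

We will obtain large conflicts as follows. Suppose that $\mathcal E$ is not strongly separable. Call $e\in\mathcal E$ *critical* if $\mathcal E\setminus\{e\}$ is strongly separable. Then $\mathcal E$ contains a conflict, and every conflict in $\mathcal E$ contains all critical examples. If $\mathcal E$ is acyclic and weakly separable, these conflicts are hidden.

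One more piece of notation is needed. Let $\sigma$ be a structure on a set $B$ of attributes, and number the ranks from $0$ (worst) to $q-1$ (best). For $u\in Q^B$, let $\sigma(u)$ be the assignment that gives each $X\in B$ its value of rank $u_X$. Then

$$\sigma(u)\succeq_\sigma\sigma(v)\iff u\ge v\text{ coordinatewise}.\tag{1}$$

We abbreviate $\sigma(i,\dots,i)$ to $\sigma[i]$.

## 3 Weak and implicative compatibility

For these two notions, a structure that fails is ruled out by a single example.

**Proposition 1** *Over $n$ binary attributes, the largest size of a minimal set that is not weakly separable is $2^n$. For implicative separability it is $2$.*

*Proof:* If $\mathcal E$ is not weakly separable, choose for each of the $2^n$ structures one example that rules it out. The chosen set is not weakly separable. For tightness, take all examples $x\succ\bar x$, where $\bar x$ is the complement of $x$. Each rules out exactly one structure, the one whose best alternative is $\bar x$.

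An example is implied by $\mathcal N$ exactly when $\mathcal N$ has the local preferences that the example prescribes on the attributes where its two sides differ. So a set fails to be implicatively separable exactly when two of its examples prescribe opposite preferences on some attribute. ■

## 4 Strong compatibility

Under strong compatibility it may take a long cycle to rule out one structure. We first see what this permits in the binary case.

Let $R$ be a set of pairs. Call a colouring of $R$ *induced* if, whenever $(u,v)$ and $(u',v')$ have the same colour and $(u,v')\in R$, we have $(u,v)=(u',v')$. In particular, distinct pairs of one colour have distinct left ends and distinct right ends. In graph terms, every colour class is an induced matching.

**Proposition 2** *A conflict over $n$ binary attributes has at most $2^n\binom n{\lfloor n/2\rfloor}=O(4^n/\sqrt n)$ examples, and it has an induced colouring with at most $2^n$ colours.*

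*Proof:* Colour each example $e$ of the conflict $\mathcal C$ by a structure strongly compatible with $\mathcal C\setminus\{e\}$. Fix a structure $\mathcal N$ and a simple cycle $\Gamma$ of $\mathcal C\,\cup\succ_{\mathcal N}$. Every example of colour $\mathcal N$ lies on $\Gamma$. Let $e=(x,y)$ and $(x',y')$ be two of them, so that $x\ne x'$ and $y\neq y'$.

If $x\succ_{\mathcal N}x'$, this arc and the part of $\Gamma$ from $x'$ to $x$ form a cycle of $(\mathcal C\setminus\{e\})\,\cup\succ_{\mathcal N}$, which is impossible. So the left ends of a colour class form an antichain, and Sperner's theorem gives the bound. Similarly, if $(x,y')\in\mathcal C$, this example and the part of $\Gamma$ from $y'$ to $x$ form such a cycle. So the colouring is induced. ■

To approach this bound, nearly $2^n$ structures must each be ruled out by a cycle with nearly $2^n$ examples of its own. By Proposition 2 we also need a dense graph that splits into few induced matchings. The next lemma supplies one, by the construction of Ruzsa and Szemerédi [1978]. It uses the theorem of Behrend [1946]: for $M\ge2$, the set $\{0,\dots,M-1\}$ has a subset $A$ of size at least $M/2^{O(\sqrt{\log M})}$ in which $a+a''=2a'$ holds only for $a=a'=a''$.

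**Lemma 1** *Let $b\geq2$. Every nonempty $W\subseteq Q^b\times Q^b$ has a subset $R$ of size at least $|W|/2^{O(\sqrt b)}$ such that:*

*(a) $R$ has an induced colouring with at most $q^b$ colours;*

*(b) all left ends of pairs in $R$ have the same coordinate sum, and so do all right ends.*

*Proof:* Identify $Q^b$ with the integers modulo $K=q^b$, and take Behrend's set $A$ for $M=\lceil K/2\rceil$. By averaging, there is a residue $r$ such that at least a fraction $|A|/K$ of the pairs $(u,v)\in W$ have $a:=v-u-r\in A$. Keep these pairs, and give $(u,v)$ the colour $u-a$.

Two pairs of colour $s$ have the form $(s+a,\,s+2a+r)$ and $(s+a',\,s+2a'+r)$. If $(s+a,\,s+2a'+r)$ was also kept, then $a+a''\equiv2a'\pmod K$ for some $a''\in A$. Both sides lie between $0$ and $K-1$, so they are equal, and $a=a'$. This proves (a).

For (b), keep only the pairs that have the most frequent combination of coordinate sums. This preserves (a) and loses a factor of at most $(qb)^2$. ■

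The main difficulty is that we cannot switch off the relation $\succ_{\mathcal N}$. Our examples must use nearly all of the domain, so $\succ_{\mathcal N}$ adds many arcs between them, and these could provide shortcuts across a long cycle. To keep track of these arcs we describe sets of examples as programs.

A *program* has a set of *data attributes* and a finite set of *states*. A *configuration* $(p,x)$ consists of a state and an assignment to the data attributes. There are two kinds of instructions.

- A *jump* is a pair of configurations. All jumps lead from one fixed state to a different fixed state.
- A *rule* has the form "$(p,\alpha)\to(p',\alpha')$ if $\rho$". Here $\alpha$ and $\alpha'$ are assignments to a nonempty set $B$ of data attributes, called the *scope*, and $\rho$ is a structure on $B$.

Each structure $\sigma$ on the data attributes defines a directed graph $G_\sigma$ on the configurations. Its arcs are:

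- all the jumps;
- the *moves* $(p,\alpha z)\to(p',\alpha'z)$, for every rule such that $\rho$ is the restriction of $\sigma$ to $B$, and every assignment $z$ to the data attributes outside $B$;
- the *slips* $(p,x)\to(p,y)$, for every state $p$ and all $x\succ_\sigma y$.

Loops count as cycles. Thus a program can consult the local preferences, but its data may deteriorate at any moment.

**Lemma 2** *Consider a program with $n_s$ states and $n_r$ rules, and let $\binom c{\lfloor c/2\rfloor}\ge n_s+(q-1)n_r$. There is an acyclic, weakly separable set of examples $\mathcal E$, over the data attributes and $c$ further attributes, that contains a distinct example for each jump and has the following property. For every set $F$ of jumps, $\mathcal E\setminus F$ is strongly separable if and only if $G_\sigma\setminus F$ is acyclic for some $\sigma$.*

*Proof:* A *label* is an assignment to the $c$ new attributes with $\lfloor c/2\rfloor$ ones, the other values being zeros. Give distinct labels to the states and to the symbols $r_1,\dots,r_{q-1}$, for every rule $r$. Call the latter labels *auxiliary*. Configurations are now alternatives, and we put every jump in $\mathcal E$. For each rule $r$, written as above, and each assignment $z$ to the data attributes outside its scope, we add

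$$\begin{aligned}
(p,\ \alpha z)&\succ(r_1,\ \rho[1]z),\\
(r_i,\ \rho[i-1]z)&\succ(r_{i+1},\ \rho[i+1]z)\qquad(1\le i\le q-2),\\
(r_{q-1},\ \rho[q-2]z)&\succ(p',\ \alpha'z).
\end{aligned}\tag{2}$$

Examples enter the label $r_i$ with $\rho[i]$ on the scope, and leave it with $\rho[i-1]$. So no alternative with an auxiliary label lies on a cycle of $\mathcal E$. The jumps alone form no cycle, hence $\mathcal E$ is acyclic. If $1$ is preferred to $0$ on the new attributes, then distinct labels are incomparable. The two sides of every example have distinct labels, hence $\mathcal E$ is weakly separable.

Suppose that $G_\sigma\setminus F$ has a cycle for every $\sigma$. Let $\mathcal N$ be any structure, and $\sigma$ its restriction to the data attributes. Slips are arcs of $\succ_{\mathcal N}$. A move can be replaced by the examples (2), joined by the arcs $(r_i,\rho[i]z)\succ_{\mathcal N}(r_i,\rho[i-1]z)$. So $(\mathcal E\setminus F)\,\cup\succ_{\mathcal N}$ has a cycle.

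Conversely, suppose that $G_\sigma\setminus F$ is acyclic. Extend $\sigma$ to a structure $\mathcal N$ that prefers $1$ to $0$ on the new attributes. Assume that $(\mathcal E\setminus F)\,\cup\succ_{\mathcal N}$ has a cycle among the alternatives occurring in $\mathcal E$. Its $\succ_{\mathcal N}$-arcs do not change the label, and it uses at least one example. So each visit to auxiliary labels starts from some $(p,\alpha z)$, passes through $r_1,\dots,r_{q-1}$ for one rule $r$, and ends at some $(p',\alpha'z')$.

Within the label $r_i$ only $\succ_{\mathcal N}$-arcs are available. It follows that $z\succeq_\sigma z'$, and that $\rho[i]\succeq_\sigma\rho[i-1]$ for all $i$. The latter says that $\rho$ is the restriction of $\sigma$ to the scope. We can therefore replace the visit by the move to $(p',\alpha'z)$, followed by a slip if $z\ne z'$. This gives a closed walk in $G_\sigma\setminus F$, a contradiction. ■

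We now design a program with few rules and very many jumps. The data attributes are split into blocks, and a jump changes every block along a pair of $R$. The colour of the pair used in one block announces the local preferences on the next block, and the next block is written relative to that announcement. If the announcement is correct, slips in that block are detectable. This in turn forces the following announcement to be correct.

Take $R$ from Lemma 1. Since $q^b\le(q!)^b$, we may use structures on $b$ attributes as its colours. Let $S$ be the set of colours that occur, and fix $s_*\in S$. List the pairs of colour $s$ as $(u_s^i,v_s^i)$, for $0\le i<k_s$.

Let $t\ge1$. The data attributes form blocks $B_1,\dots,B_{t+1}$ of size $b$. A structure $\sigma=(\sigma_1,\dots,\sigma_{t+1})$ on them is *regular* if $\sigma_1=s_*$ and $\sigma_j\in S$ for all $j$. The states are $\mathsf{trap}$, $\mathsf{start}$, and $\langle j,\gamma\rangle$ for $1\le j\le t$ and $\gamma\in\{0,1\}$. Both $\langle t+1,0\rangle$ and $\langle t+1,1\rangle$ stand for $\mathsf{start}$. We write $\mathbf 0$ for a block of zeros.

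*Jumps.* For each sequence $(u_1,v_1),\dots,(u_t,v_t)$ of pairs of $R$, let $s_1=s_*$ and let $s_{j+1}$ be the colour of $(u_j,v_j)$. We include the jump

$$\big(\mathsf{start},\ s_1(u_1)\cdots s_t(u_t)\,\mathbf 0\big)\to\big(\langle1,1\rangle,\ s_1(v_1)\cdots s_t(v_t)\,\mathbf 0\big).\tag{3}$$

The sequence can be recovered from the jump block by block, so there are exactly $|R|^t$ jumps. We say that this jump *belongs to* the regular structure $(s_1,\dots,s_{t+1})$.

*Counting rules.* Let $1\le j\le t$, $\gamma\in\{0,1\}$, $s,s'\in S$ and $0\le i<k_{s'}$, and let $w$ be an assignment to $B_{j+1}$. Write $i+\gamma=i'+\gamma'k_{s'}$ with $0\le i'<k_{s'}$ and $\gamma'\in\{0,1\}$. We include the following rule, with scope $B_j\cup B_{j+1}$:

$$\big(\langle j,\gamma\rangle,\ s(v_{s'}^{i})\,w\big)\to\big(\langle j+1,\gamma'\rangle,\ s(u_{s'}^{i'})\,w\big)\quad\text{if }(s,s').\tag{4}$$

We call its moves *$j$-moves*. They change no block other than $B_j$.

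*Trap rules.* We include the rule "$(\mathsf{trap},\mathbf 0)\to(\mathsf{trap},\mathbf 0)$ if $s$", with scope $B_j$, for every structure $s\ne s_*$ when $j=1$, and for every structure $s\notin S$ when $j>1$.

**Lemma 3** *Every $G_\sigma$ has a cycle. If $\sigma$ is regular, then every cycle of $G_\sigma$ contains all the jumps that belong to $\sigma$.*

*Proof:* If $\sigma$ is not regular, a trap rule gives a loop. Let $\sigma$ be regular, so that trap rules give no moves.

A jump that belongs to $\sigma$ is determined by digits $i_1,\dots,i_t$, where $i_j$ is the index of $(u_j,v_j)$ among the pairs of colour $\sigma_{j+1}$. Read these digits as a number in mixed radix, with $i_1$ least significant. The *successor* of the jump is obtained by adding one modulo $\prod_{j=1}^tk_{\sigma_{j+1}}$. The rules (4) perform this addition, with $\gamma$ as the carry. So $t$ moves lead from the end of each such jump to the beginning of its successor, and $G_\sigma$ has a cycle.

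Now take any cycle. Slips preserve the state and are acyclic, and moves advance the state towards $\mathsf{start}$. So the cycle contains a jump. From each jump to the next one (possibly the same), it makes exactly one $j$-move for each $j=1,\dots,t$, in this order, and all its other steps are slips.

Let $J$ be any jump on the cycle, written as in (3). We have $s_1=\sigma_1$. Suppose that $s_j=\sigma_j$ for some $j\le t$, and consider the block $B_j$ on both sides of $J$.

(i) The $j$-move preceding $J$ writes $\sigma_j(u)$ on $B_j$, where $u$ is the left end of a pair of colour $\sigma_{j+1}$. From then until $J$, only slips can alter $B_j$. Hence $\sigma_j(u)\succeq_{\sigma_j}\sigma_j(u_j)$, and $u\ge u_j$ by (1). These two vectors have the same sum, so $u=u_j$.

(ii) The $j$-move following $J$ reads $\sigma_j(v)$ on $B_j$, where $v$ is the right end of a pair of colour $\sigma_{j+1}$. Between $J$ and this move, only slips can alter $B_j$. Hence $v_j\ge v$, and again $v_j=v$.

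So the pair $(u_j,v_j)\in R$ joins a left end and a right end of the colour class $\sigma_{j+1}$. The colouring is induced, so the pair itself has this colour. That is, $s_{j+1}=\sigma_{j+1}$.

By induction, every jump on the cycle belongs to $\sigma$ and satisfies (i) and (ii) for all $j$. By (ii), the moves that follow a jump read exactly its digits. By (i), they write exactly the digits of the next jump. So every jump on the cycle is followed by its successor, and the cycle contains all jumps that belong to $\sigma$. ■

**Theorem 1** *Fix $q\ge2$. For all sufficiently large $n$, there is a hidden conflict over $n$ attributes with $q$ values that has at least $q^{2n}/2^{O(n^{2/3})}$ examples.*

*Proof:* Let $b=\lceil n^{2/3}\rceil$. The program has $2t+2$ states, at most $2tq^{4b}$ counting rules and at most $(t+1)(q!)^b$ trap rules. For $t\le n$ these numbers are $2^{O(b)}$. So there is an integer $C$, depending only on $q$, such that every $c\ge Cb$ is large enough for Lemma 2. Put

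$$t=\lfloor n/b\rfloor-C-1,\qquad c=n-(t+1)b.$$

For large $n$ we have $t\ge1$ and $Cb\le c<(C+1)b$. Lemma 2 gives an acyclic, weakly separable set $\mathcal E$ over exactly $n$ attributes.

By Lemmas 2 and 3, $\mathcal E$ is not strongly separable. Every jump belongs to some regular $\sigma$, and deleting it makes $G_\sigma$ acyclic. So every jump is critical. Since $t\sqrt b\le n^{2/3}$, the set $\mathcal E$ contains a hidden conflict of size at least

$$|R|^t\ \ge\ |W|^t\big/2^{O(n^{2/3})}.\tag{5}$$

Take $W=Q^b\times Q^b$, and note that $tb=n-O(n^{2/3})$. ■

The theorem has a counterpart for data that do come from a separable order. A conclusion about a single attribute can depend on every example in a set of this size.

**Corollary 1** *For fixed $q\geq 2$ and all sufficiently large $n$, there are a strongly separable set $\mathcal E$ of at least $q^{2n}/2^{O(n^{2/3})}$ examples and an attribute $Z$ with the following property. Every structure strongly compatible with $\mathcal E$ prefers $0$ to $1$ on $Z$, but this holds for no proper subset of $\mathcal E$.*

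*Proof:* Take a conflict $\mathcal C$ from Theorem 1 over $n-1$ attributes, and one of its examples $e=(x,y)$. Add an attribute $Z$. Replace $e$ by $x0\succ y1$, and set $Z=0$ on both sides of all other examples. Call the result $\mathcal E$.

Extend a separable order containing $\mathcal C\setminus\{e\}$ lexicographically, with $Z$ most important and $0$ as its best value. The result contains $\mathcal E$, so $\mathcal E$ is strongly separable. A separable order that contains $\mathcal E$ and prefers $1$ to $0$ on $Z$ would have $x0\succ y1\succ y0$. Its restriction to $Z=0$ would then contain $\mathcal C$, which is impossible.

Finally, delete any example of $\mathcal E$. Take a separable order containing the corresponding proper subset of $\mathcal C$, and use $Z$ only to break ties, with $1$ preferred to $0$. This order contains all remaining examples. ■

## 5 Examples of bounded width

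Users often compare alternatives that are alike. For binary attributes, width two leaves no room for hidden conflicts.

**Proposition 3** *Over binary attributes, an acyclic set of examples of width at most two is strongly compatible with every structure with which it is weakly compatible.*

*Proof:* Let $\mathcal E$ be weakly compatible with $\mathcal N$, and let $\ell(x)$ be the number of attributes on which $x$ has the preferred value. In an example $x\succ y$, the alternative $x$ is better on at least one attribute, hence worse on at most one. So $\ell(x)\ge\ell(y)$. Since $\ell$ decreases strictly along $\succ_{\mathcal N}$, any cycle of $\mathcal E\,\cup\succ_{\mathcal N}$ would lie in $\mathcal E$. ■

At width three, hidden conflicts are already exponentially large. We use a result of Ruskey and Savage [1996] on combinations of a multiset: the vectors of $Q^m$ with a given coordinate sum can be listed, each once, so that consecutive vectors differ in two coordinates.

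**Proposition 4** *For $n\ge4$ there is a hidden conflict with at least $q^{n-4}/n$ examples, all of width at most three.*

*Proof:* Let $z_1,\dots,z_K$ be such a list for the most frequent coordinate sum in $Q^{n-3}$, so that $K\ge q^{n-4}/n$. Take the example $z_1001\succ z_1000$, together with the $2K$ examples of the path

$$z_K010\succ\dots\succ z_1010\succ z_1100\succ\dots\succ z_K100\succ z_K011.$$

This set is acyclic. It is weakly compatible with the structure $\mathcal N$ that prefers larger values everywhere. It is not strongly separable, because the first example forces $z_K011\succ z_K010$, which closes the path.

Consider the examples together with $\succ_{\mathcal N}$, restricted to the alternatives that occur. Neither $z_1001$ nor $z_1000$ lies on a cycle. The only $\succ_{\mathcal N}$-arc between alternatives of the path is the one that closes it. So all $2K$ examples of the path are critical. ■

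Let $V(n,d)=\sum_{i\le d}\binom ni(q-1)^i$. There are fewer than $q^nV(n,d)$ examples of width at most $d$. From width three on, this trivial bound on the size of a conflict is nearly attained.

**Theorem 2** *Fix $q\ge2$. For all sufficiently large $n$ and all $3\le d\le n$, there is a hidden conflict with at least $q^nV(n,d)/2^{O(n^{2/3}\log n)}$ examples, all of width at most $d$.*

*Proof:* Take $b$, $t$ and $c$ as in Theorem 1. If $d<c+2b$, then $V(n,d)\le(qn)^d=2^{O(n^{2/3}\log n)}$, and Proposition 4 suffices.

Otherwise let $d'=\lfloor(d-c)/t\rfloor$, and let $W$ consist of the pairs in $Q^b\times Q^b$ that differ in at most $d'$ coordinates. The jumps have width at most $c+td'\le d$. The examples (2) have width at most $c+2b\le d$. By (5) we obtain a hidden conflict of size at least $q^{tb}V(b,d')^t/2^{O(n^{2/3})}$.

It remains to compare $V(b,d')^t$ with $V(n,d)$. Put $f(i)=\binom bi(q-1)^i$. Then $V(tb,td')$ is a sum of at most $(b+1)^t$ products $f(i_1)\cdots f(i_t)$, with $0\le i_j\le b$ and $\sum_ji_j\le td'$. Since $f$ is log-concave, such a product does not decrease when two indices that differ by at least two are each moved one step towards the other. Once all indices are within one of each other, they are all at most $d'$. So every product is at most $V(b,d')^t$.

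Using $V(m,k+1)\le qm\,V(m,k)$ and $d-td'\le c+t$, we get

$$V(n,d)\le q^{n-tb}\,V(tb,d)\le q^{n-tb}(qn)^{c+t}(b+1)^t\,V(b,d')^t.$$

The numbers $n-tb$, $c$ and $t$ are all $O(n^{2/3})$, which completes the proof. ■

## 6 Related work

The closest work is that of Lang and Mengin [2009], whose structures are the CP-nets of Boutilier *et al.* [2004] without dependencies. They prove that weak and strong separability are NP-complete, and their Example 4 contains a hidden conflict. Our labels elaborate on the extra attributes with which they isolate examples in their hardness proof. Later studies of learning CP-nets, such as [Chevaleyre *et al.*, 2010; Alanazi *et al.*, 2016], address computational, query and sample complexity. Echenique [2014] proves that testing a different notion of separability on consumption data is hard. We know of no earlier study of the size of conflicts for strong compatibility.

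For additive representations, minimal refutations correspond to the cancellation conditions of Kraft *et al.* [1959] and Scott [1964]. Fishburn [1996] studied how many distinct comparisons these conditions must involve. There the answer is linear in the number of binary attributes. We have asked the analogous question for separability.

Lemma 1 is the construction of Ruzsa and Szemerédi [1978] with two averaging steps added. See [Alon *et al.*, 2012] for more on such graphs. Fischer *et al.* [2002] used them to obtain lower bounds for testing monotonicity. In their setting the partial order is built from the graph, whereas here it is a product order chosen by whoever fits the examples. That codes of constant weight detect all one-directional errors is classical [Berger, 1961; Freiman, 1962]. Letting each block determine the code for the next is reminiscent of block Markov coding [Cover and El Gamal, 1979]. The new step is Lemma 3, in which the two devices protect each other against slips.

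## 7 Conclusion and further work

Weak and strong separability are both NP-complete, but the evidence needed to refute them differs greatly. Over binary attributes, one comparison per alternative always suffices for the first. For the second, the number needed can be almost quadratic in the number of alternatives. In particular, any characterization of strong separability by forbidden sets of comparisons must include sets of size $4^{n-o(n)}$.

The lower-order term remains open. For binary attributes the largest conflict has between $4^n/2^{O(n^{2/3})}$ and $O(4^n/\sqrt n)$ examples. By Proposition 2, a conflict of size $4^n/2^{o(\sqrt n)}$ would give denser Ruzsa–Szemerédi graphs than Behrend's sets do, so $4^n/2^{O(\sqrt n)}$ is a natural next target. We have also left open the case of width two with non-binary attributes.
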